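# Locally Estimated Global Perturbations Mostly Point the Wrong Way and Still Reduce Global Sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, FedLESAM replaces the ascent step of sharpness-aware minimization (SAM) by the normalized difference of two global models, which is intended to estimate the global gradient. However, that difference is itself produced by perturbed gradients. We ask what this feedback loop computes near a manifold of minimizers, and answer exactly in a limit of small radius, learning rate and gradient noise, under full or cyclic participation. The perturbation locks onto the top eigenvector of the global Hessian and reverses with hysteresis, at a threshold set by the *second* eigenvalue. When $\gamma=1-\lambda_2/\lambda_1>0$, it points opposite to the global gradient in more than half of the rounds. Nevertheless, the model follows the subgradient flow of the global sharpness $\lambda_1$ at exactly $\gamma/\operatorname{artanh}\gamma$ times the speed of noiseless full-batch SAM. This flow requires no eigengap and, under full participation, no similarity between clients. At the same noise level, centralized SAM can move to the sharpest minimum while FedLESAM moves to the flattest.

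## 1. Introduction

SAM [1] seeks flat minima by evaluating the gradient at a perturbed model. Its first federated versions [2, 3] compute the perturbation from client data, although the sharpness of interest belongs to the global loss. Fan et al. [4] proposed FedLESAM, in which a client perturbs along the difference between the global model it received last time and the current one. The method needs one gradient per step and no extra communication.

The explanation in [4] is that this difference approximates the global gradient. Near a minimizer, however, the model moves mainly because it was perturbed, so each perturbation largely measures the response to earlier ones. We therefore ask: **what does this loop converge to, and which sharpness, if any, does it reduce?**

Our contributions are the following.

- We determine the limiting trajectory of FedLESAM along the minimizers. It descends the top eigenvalue of the *global* Hessian at an explicit speed, including where eigenvalues collide, and even with one client per round (Theorem 1).
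- We determine the limiting law of the perturbation. This gives the exact fraction of rounds in which it points downhill, and the exact excess training loss (Theorem 2).
- We show that the estimate can do better than the centralized method it imitates, whose perturbation is taken over by noise (Theorem 3).

**Table 1.** Limiting motion along the minimizers, in time $\eta\rho^2t$. See Sec. 2 for notation.

| Method | Gradients per step | Setting | Velocity |
|---|---|---|---|
| Full-batch SAM [5] | 2 | no noise, simple $\lambda_1$ | $-\frac12\nabla_\Gamma\lambda_1$ |
| Batch-size-one SAM [5] | 2 | interpolation | $-\frac12\nabla_\Gamma\operatorname{tr}H$ |
| Centralized SAM (Theorem 3) | 2 | small isotropic noise | $-\frac1{2d}\nabla_\Gamma\operatorname{tr}H$ |
| FedLESAM (Theorem 1) | 1 | small nondegenerate noise | $-\frac{\gamma}{2\operatorname{artanh}\gamma}\,\partial\lambda_1$ |

## 2. Preliminaries

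This section fixes the notation and the algorithm. Further related work is in Appendix A.

### 2.1 Basic Notations

- $F=\frac1N\sum_iF_i$ is the global loss on $\mathbb R^d$, and $H=\nabla^2F$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We write $v_1$ for a unit top eigenvector.
- $\Gamma$ is a manifold of minimizers, $\pi$ is the nearest-point projection onto it, and $\mathsf T_X$ is the orthogonal projector onto its tangent space at $X$. We write $\nabla_\Gamma=\mathsf T_X\nabla$.
- $\rho$ is the perturbation radius, $\sigma$ the noise level, and $E$ the number of local steps.
- $\eta_{\rm l},\eta_{\rm g}$ are the local and global learning rates, and $\eta=\eta_{\rm g}\eta_{\rm l}E$.
- $\gamma=1-\lambda_2/\lambda_1$ and $\kappa=\gamma/\operatorname{artanh}\gamma$, with $\kappa=1$ when $\gamma=0$.

### 2.2 Global Sharpness

At $X\in\Gamma$, the largest increase of $F$ within distance $\rho$ is $\frac12\rho^2\lambda_1(X)+O(\rho^3)$. We therefore call $\lambda_1$ the global sharpness. Its subdifferential along $\Gamma$ is
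$$\partial\lambda_1(X)=\operatorname{conv}\{\mathsf T_X\nabla^3F(X)[v,v]:\ \|v\|=1,\ H(X)v=\lambda_1(X)v\}.$$
This is $\{\nabla_\Gamma\lambda_1\}$ when $\lambda_1$ is simple.

### 2.3 Federated Learning via FedLESAM

The clients form $M$ cohorts of equal size, which are active in cyclic order. Full participation is $M=1$, and one client per round is $M=N$. Let $f_t$ be the mean loss of the cohort active in round $t$, and let $H_t=\nabla^2f_t$.

An active client last received $w^{t-M}$. Starting from $w^t_{i,0}=w^t$, it runs $E$ steps of
$$w^t_{i,k+1}=w^t_{i,k}-\eta_{\rm l}\big(\nabla F_i(w^t_{i,k}+\rho u_t)+\sigma\xi^t_{i,k}\big),\qquad u_t=\frac{w^{t-M}-w^t}{\|w^{t-M}-w^t\|}.$$
If $t<M$ or the denominator vanishes, $u_t$ is any unit vector determined by the past. The server adds $\eta_{\rm g}$ times the mean client displacement to $w^t$. Let $\xi_t$ be the mean of the noise vectors $\xi^t_{i,k}$ in round $t$. For bounded noise, uniformly on compact sets,
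$$w^{t+1}=w^t-\eta\big(\nabla f_t(w^t+\rho u_t)+\sigma\xi_t+O(\eta_{\rm l})\big).\tag{1}$$

## 3. Rethink the Estimated Perturbation

This section shows why gradient estimation does not explain FedLESAM near a minimizer, and describes the actual mechanism informally.

### 3.1 When the Estimate Fails and Recent Works

Take one client with $F(w)=w^2/2$ on $\mathbb R$, $E=1$, no noise, $\eta<1/2$ and $w^0>\rho$. The first step decreases $w$, so $u_1=1$. By induction, for all $t\ge1$,
$$u_t=1,\qquad w^{t+1}+\rho=(1-\eta)(w^t+\rho)>0.$$
The model passes the minimizer and converges to $-\rho$. The distance between $u_t$ and the normalized gradient is eventually $2$, whereas Theorem 2 of [4] would bound it by $3\eta^2$. The proof of that theorem evaluates the previous gradient at the unperturbed model, which removes the feedback.

For $N=E=1$, FedLESAM is the OptSAM iteration of Xie et al. [6]. They observed that it fails to converge on a quadratic, noted that it estimates the gradient poorly, and discarded it.

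### 3.2 Mechanism and Motivation

Consider a quadratic loss with $M=1$ and $\lambda_1>\lambda_2>0$, and put $x=w/\rho$. While $x$ moves slowly, the perturbation runs the power-type iteration
$$u\leftarrow \frac{H(x+u)}{\|H(x+u)\|}.$$
For $u=\pm v_1$ and $x=bu$ with $b>-1$, this iteration is at a fixed point. Its largest transverse multiplier is $\lambda_2/(\lambda_1(1+b))$. The fixed point is therefore stable until $b=-\gamma$, although the gradient changes sign at $b=0$.

Meanwhile $b$ decreases at rate $\eta\lambda_1(1+b)$. At $b=-\gamma$ the perturbation escapes through the second eigendirection and reverses, which resets $b$ to $\gamma$. The time spent at $b$ is thus proportional to $1/(1+b)$. The sharpness-reducing force is proportional to $(1+b)^2$, whose time average is $\gamma/\operatorname{artanh}\gamma$.

The next section shows that this loop is the only limiting behavior, for general losses and for cyclic cohorts.

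## 4. Theoretical Analysis

We give the assumptions and the three results here. The proofs are in Appendix B.

### 4.1 Basic Assumptions

**Assumption 1 (Manifold of minimizers).** Each $F_i$ is $C^4$. The set $\Gamma$ is a $C^3$ embedded submanifold of local minimizers of $F$, and $\ker H(X)$ is its tangent space at each $X\in\Gamma$.

**Assumption 2 (Cohorts).** On $\Gamma$, every cohort satisfies $\nabla f_t=0$, $H_t\succeq0$ and $\operatorname{rank}H_t\ge2$.

Under full participation, Assumption 2 says only that $\Gamma$ has codimension at least two. Individual clients may then have nonzero gradients and indefinite Hessians on $\Gamma$. For $M>1$, it covers interpolating models, and the cohort Hessians need not be close or commute.

**Assumption 3 (Noise).** Let $\mathcal F_t$ be the history before round $t$. Then $\|\xi^t_{i,k}\|\le1$ and $\mathbb E[\xi_t\mid\mathcal F_t]=0$. There is $c_0>0$ such that, for $w^t$ near $\Gamma$, every unit normal vector $v$ at $\pi(w^t)$ satisfies $\mathbb E[\langle v,\xi_t\rangle^2\mid\mathcal F_t]\ge c_0$.

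We fix the losses, $M$, $E$ and $\eta_{\rm g}$, and let $\rho\to0$ with
$$\eta_{\rm l}\ll\rho^2\ll\sigma\ll\rho,\tag{2}$$
where $a\ll b$ means $a/b\to0$. The initial model $w^0$ is any fixed point from which the gradient flow of $F$ converges to some $X^0\in\Gamma$.

### 4.2 Limiting Flow

**Theorem 1.** *Let Assumptions 1–3 and (2) hold. Let $X:[0,T]\to\Gamma$ be an absolutely continuous solution of*
$$\dot X\in-\tfrac12\,\kappa(X)\,\partial\lambda_1(X),\qquad X(0)=X^0.\tag{3}$$
*This solution is unique. For every $\tau_0\in(0,T)$, FedLESAM satisfies*
$$\sup_{\tau_0\le\tau\le T}\big\|w^{\lfloor\tau/(\eta\rho^2)\rfloor}-X(\tau)\big\|\to0\quad\text{in probability}.$$

The limit depends only on $F$. It is independent of the data partition, the number and order of the cohorts, and the noise covariance. Thus FedLESAM does target global sharpness, as [4] intended.

### 4.3 Estimation Error and Trade-off

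**Theorem 2.** *In Theorem 1, suppose also that $\gamma(X(\tau))>0$ on $[0,T]$. Draw a round $t\le T/(\eta\rho^2)$ uniformly and independently of the run. Then, in distribution,*
$$\Big(\eta\rho^2t,\ u_t,\ \frac{w^t-\pi(w^t)}{\rho}\Big)\longrightarrow(\tau,\ u,\ bu),$$
*where $\tau$ is uniform on $[0,T]$. Given $\tau$, and with spectral quantities evaluated at $X(\tau)$, the vector $u$ is uniform on $\{\pm v_1\}$ and $b$ is independent of $u$ with density*
$$\frac{1}{2\operatorname{artanh}(\gamma)\,(1+b)},\qquad -\gamma\le b\le\gamma.\tag{4}$$
*Consequently:*

1. *The cosine between $u_t$ and $\nabla F(w^t)$ converges in distribution to $\operatorname{sign}b$, and*
$$\mathbb P(b<0\mid\tau)=\frac{-\log(1-\gamma)}{\log(1+\gamma)-\log(1-\gamma)}>\frac12.$$
2. *The scaled excess loss $\rho^{-2}\big(F(w^t)-F(\pi(w^t))\big)$ converges in distribution to $\frac12\lambda_1b^2$, whose mean given $\tau$ is $\frac12\lambda_1(1-\kappa)$.*

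The oscillation has amplitude $\gamma\rho$, however small the learning rate is. The flattening speed $\kappa$ and the normalized excess loss $1-\kappa$ sum to one. A large eigengap, which ordinarily helps power iteration, makes both worse (Table 2).

**Table 2.** Values of the formulas in Theorems 1 and 2.

| $\lambda_2/\lambda_1$ | 0.9 | 0.5 | 0.1 | 0.01 |
|---|---|---|---|---|
| Relative speed $\kappa$ | 0.997 | 0.910 | 0.611 | 0.374 |
| Fraction of rounds pointing downhill | 0.525 | 0.631 | 0.782 | 0.870 |

### 4.4 Comparison with Centralized SAM

Centralized SAM has access to the current stochastic gradient of the global loss:
$$w^{t+1}=w^t-\eta\big(\nabla F(w^t+\rho u_t)+\sigma\xi_t\big),\qquad u_t=\frac{\nabla F(w^t)+\sigma\xi_t}{\|\nabla F(w^t)+\sigma\xi_t\|}.\tag{5}$$

**Theorem 3.** *Let Assumptions 1–2 hold with $M=1$, and let $\eta\ll\rho^2\ll\sigma\ll\rho$. Let the $\xi_t$ be i.i.d. and rotation invariant, with $0<\|\xi_t\|\le1$. Then the conclusion of Theorem 1 holds for (5), with (3) replaced by*
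$$\dot X=-\tfrac1{2d}\nabla_\Gamma\operatorname{tr}H(X).$$

For example, take
$$F(w)=\tfrac12(7+\cos w_3)w_1^2+\tfrac12(3-2\cos w_3)w_2^2.$$
Here $\Gamma$ is the $w_3$-axis, $\lambda_1=7+\cos w_3$, and $\operatorname{tr}H=10-\cos w_3$. From any $w_3\in(0,\pi)$, the FedLESAM flow $\dot w_3=\frac\kappa2\sin w_3$ converges to a global minimizer of $\lambda_1$. The centralized flow $\dot w_3=-\frac16\sin w_3$ converges to a global maximizer of $\lambda_1$.

The difference lies in the size of the normalized signal. SAM drives its own gradient below the noise level. FedLESAM normalizes gradients taken at perturbed models, and these remain of order $\rho$.

## 5. Conclusion

Near minimizers, the perturbation of FedLESAM is an incremental power iteration with hysteresis. It usually has the wrong sign, but it finds the top global eigendirection, and the sharpness-reducing force does not depend on that sign.

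The results are asymptotic, in fixed dimension, and make no claim about test accuracy. Theorem 2 needs some noise, since the example of Sec. 3.1 embeds in the top eigenline of a quadratic. We do not claim that the lower bound $\sigma\gg\rho^2$ is optimal. Random client sampling is not covered, because the proof uses that each cohort appears exactly once between two visits of a client.

## References

[1] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

[2] Z. Qu et al. Generalized federated learning via sharpness aware minimization. ICML, 2022.

[3] D. Caldarola, B. Caputo, M. Ciccone. Improving generalization in federated learning by seeking flat minima. ECCV, 2022.

[4] Z. Fan, S. Hu, J. Yao, G. Niu, Y. Zhang, M. Sugiyama, Y. Wang. Locally estimated global perturbations are better than local perturbations for federated sharpness-aware minimization. ICML, 2024.

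[5] K. Wen, T. Ma, Z. Li. How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729.

[6] W. Xie, T. Pethick, V. Cevher. SAMPa: Sharpness-aware minimization parallelized. NeurIPS, 2024.

[7] P. Bartlett, P. Long, O. Bousquet. The dynamics of sharpness-aware minimization: Bouncing across ravines and drifting towards wide minima. JMLR, 2023.

[8] H. Luo et al. Explicit eigenvalue regularization improves sharpness-aware minimization. NeurIPS, 2024.

[9] M. Becker, F. Altrock, B. Risse. Momentum-SAM: Sharpness aware minimization without computational overhead. arXiv:2401.12033.

[10] A. Rossi, F. Campelo, G. Oliveira. One size does not fit all: Curvature-aware adaptive perturbation for SAM. arXiv:2610.20415.

[11] A. Orvieto et al. Anticorrelated noise injection for improved generalization. ICML, 2022.

[12] Y. Sun et al. Dynamic regularized sharpness aware minimization in federated learning. ICML, 2023.

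[13] J. Liu et al. FedNSAM: Consistency of local and global flatness for federated learning. arXiv:2602.23827.

[14] B. Xiao et al. FedVSSAM: Mitigating flatness incompatibility in sharpness-aware federated learning. arXiv:2605.09144.

[15] Y. J. Cho et al. On the convergence of federated averaging with cyclic client participation. ICML, 2023.

[16] M. Journée, Y. Nesterov, P. Richtárik, R. Sepulchre. Generalized power method for sparse principal component analysis. JMLR, 2010.

[17] J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. SIAM J. Optim., 2015.

[18] J. M. Martínez. Local minimizers of quadratic functions on Euclidean balls and spheres. SIAM J. Optim., 1994.

[19] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. Ann. Probab., 1990.

[20] Z. Artstein, A. Vigodner. Singularly perturbed ordinary differential equations with dynamic limits. Proc. Roy. Soc. Edinburgh A, 1996.

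[21] J.-P. Aubin, A. Cellina. *Differential Inclusions*. Springer, 1984.

## Appendix A. Related Works

**Sharpness-aware Minimization.** The closest results are those of Bartlett et al. [7] and Wen et al. [5]. They show that noiseless SAM oscillates along $v_1$ with amplitude of order $\eta\rho$, and [5] derives the gradient flow of a simple top eigenvalue. We use the manifold setting and time scale of [5]. Eigen-SAM [8] enforces alignment with $v_1$ through additional Hessian-vector products. Theorem 2 obtains it with no additional computation. Past gradients are also used as perturbations in [6, 9]. The ideas behind Theorem 3 are known: noise can dominate the SAM direction [10], and isotropic perturbations penalize the trace [5, 11]. We prove it in order to compare the methods in one regime.

**Sharpness-aware Minimization in FL.** FedSMOO [12], FedNSAM [13] and FedVSSAM [14] also bring global information into the perturbation. Cyclic participation is studied for FedAvg in [15]. The convergence analysis in [4] concerns gradient norms under full participation, and so does not distinguish one minimizer from another. To our knowledge, the flow (3) and the law (4) are new even for one client.

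**Proof Techniques.** At a frozen model, the perturbation follows the generalized power method [16]. Our Lyapunov functions adapt the incremental surrogates of [17]. The downhill states are local non-global solutions of a trust-region problem, whose multipliers lie between the two extreme eigenvalues [18]. Escape from unstable points by noise [19] and occupation measures for slow-fast systems [20] are classical ideas. We prove the versions that we need.

## Appendix B. Implementation of Theoretical Analysis

We first solve a local model with frozen Hessians, and then apply it to successive blocks of rounds.

### B.1 Notations and the Local Model

Write $\|z\|_A^2=\langle z,Az\rangle$ and $P_u=I-uu^\top$. An unadorned $\sum_s$ runs over $t-M\le s\le t-1$. Positive constants $c,C$ may change between lines.

A *local model* is a sequence of processes of length $n$, with $\varepsilon\to0$, $\eta=o(\varepsilon^2)$ and $\eta n\to\infty$, satisfying
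$$x_{t+1}=x_t-\eta g_t,\qquad g_t=\hat H_t(x_t+u_t)+\varepsilon\xi_t+o(\varepsilon),\qquad y_t:=\frac1M\sum_sg_s=\mu_tu_t.\tag{6}$$
The last relation holds for $t\ge M$, with $\mu_t=\|y_t\|$. We require the following, with error terms uniform over rounds and sample paths.

- The matrices $\hat H_t\succeq0$ are deterministic and $M$-periodic. They converge to matrices $H_t$ of rank at least two, whose mean is $H$. Let $\Pi$ project onto $\operatorname{range}H$.
- The pair $(x_t,u_t)$ is $\mathcal F_t$-measurable, $\|u_t\|=1$, $\|x_t\|\le R$, and $(I-\Pi)x_t=o(1)$.
- The $\xi_t$ are martingale differences of norm at most one. Their conditional variance is at least $c$ in each unit direction of $\operatorname{range}H$ and of every $\operatorname{range}\hat H_k$.

Define the closed set
$$\mathcal C=\{(x,u):\ \|u\|=1,\ H(x+u)=\mu u\text{ for some }\mu\ge\lambda_{\max}(P_uHP_u)\}.$$
By interlacing, $\mu\ge\lambda_2>0$ on $\mathcal C$.

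### B.2 Key Lemmas

**Lemma 1 (Energy bound).** *In a local model, $m_t=\mu_t+\varepsilon$ satisfies*
$$\frac1n\sum_{t=M}^n\mathbb E\Big[m_t\frac{\|u_t-u_{t-1}\|^2}{\varepsilon^2}+\frac1{m_t^2}\Big]\le C.$$

*Proof.* Put $z_t=x_t+u_t$ and $\bar y_t=\frac1M\sum_s\hat H_sz_s=y_t+O(\varepsilon)$. The bounded quantity
$$V_t=\langle\bar y_t,z_t\rangle-\frac1{2M}\sum_s\|z_s\|^2_{\hat H_s}$$
satisfies, by periodicity,
$$V_{t+1}-V_t=\langle\bar y_{t+1},z_{t+1}-z_t\rangle+\frac1{2M}\|z_t-z_{t-M}\|^2_{\hat H_t}.$$
Let $\Delta=\|u_{t+1}-u_t\|\le2$. Then
$$\langle y_{t+1},u_{t+1}-u_t\rangle=\tfrac12\mu_{t+1}\Delta^2\ge\tfrac12m_{t+1}\Delta^2-\varepsilon\Delta.$$
Applying Young's inequality to the terms of order $\varepsilon\Delta$ gives
$$V_{t+1}-V_t\ge\tfrac14m_{t+1}\Delta^2+\frac1{2M}\|u_t-u_{t-M}\|^2_{\hat H_t}-\frac{C\varepsilon^2}{m_{t+1}}-C\eta.\tag{7}$$

Choose an $\mathcal F_{t-1}$-measurable unit vector $v\perp u_{t-M}$ in the span of two leading eigenvectors of $\hat H_t$. The rank condition gives
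$$\|u_t-u_{t-M}\|^2_{\hat H_t}\ge c\langle v,u_t\rangle^2\ge c\langle v,y_t\rangle^2/m_t^2.$$
We have $y_t=a+\varepsilon\xi_{t-1}/M+o(\varepsilon)$ with $a$ measurable for $\mathcal F_{t-1}$. Thus $m_t$ is within constant factors of $\|a\|+\varepsilon$, and $\mathbb E[\langle v,y_t\rangle^2\mid\mathcal F_{t-1}]\ge c\varepsilon^2$. Hence
$$\mathbb E\|u_t-u_{t-M}\|^2_{\hat H_t}\ge c\varepsilon^2\,\mathbb E\,m_t^{-2}.$$

Take expectations in (7), sum, and absorb the terms in $1/m_{t+1}$ using $C/m\le c/(2m^2)+C'$. The boundary terms are $O(1)$ because $m_t\ge\varepsilon$. Divide by $n\varepsilon^2$ and use $\eta+1/n=o(\varepsilon^2)$. ∎

The next lemma shows that the stability threshold of the cyclic iteration depends only on the mean Hessian.

**Lemma 2 (Stability threshold).** *Let $A_t\succeq0$ be $M$-periodic with mean $A$, let $\mu>0$, and consider*
$$\mu D_t=\frac1M\sum_sA_sD_s\qquad(t\ge M).\tag{8}$$

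*(a) If $\mu>\lambda_{\max}(A)$, the recursion is exponentially stable, uniformly for $\mu$ in compact subsets of this range.*

*(b) If $\mu<\lambda_{\max}(A)$ and $D_0=\dots=D_{M-1}=v$ is a unit top eigenvector of $A$, then $\sum_s\|D_s-D_{s-M}\|^2\to\infty$ as $t\to\infty$.*

*Proof.* Let $Q_t=\mu\|D_t\|^2-\frac1M\sum_s\|D_s\|^2_{A_s}$. From (8),
$$\mu(D_{t+1}-D_t)=\frac1MA_t(D_t-D_{t-M}),\qquad (A-\mu I)D_t=\frac1M\sum_sA_s(D_t-D_s).$$
Expanding squares gives
$$Q_{t+1}-Q_t=\mu\|D_{t+1}-D_t\|^2+\frac1M\|D_t-D_{t-M}\|^2_{A_t},$$
$$Q_t=\langle D_t,(A-\mu I)D_t\rangle-\frac1M\sum_s\|D_t-D_s\|^2_{A_s}.$$
A symmetric matrix $B$ with pseudoinverse $B^+$ satisfies $|\langle D,BD\rangle|\le\|B^+\|\|BD\|^2$. For $t\ge2M$, the identities therefore imply
$$|Q_t|\le C\sum_s\|D_{s+1}-D_s\|^2\le C'(Q_t-Q_{t-M}).\tag{9}$$

In case (a), $-Q_t\ge(\mu-\lambda_{\max}(A))\|D_t\|^2$, and (9) gives $|Q_t|\le\frac{C'}{1+C'}|Q_{t-M}|$.

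In case (b), $Q_M=\lambda_{\max}(A)^2/\mu-\lambda_{\max}(A)>0$. Since $Q_t$ is nondecreasing, (9) gives first $Q_t\to\infty$ and then $Q_t-Q_{t-M}\to\infty$. The increment identities bound this difference by $C\sum_s\|D_s-D_{s-M}\|^2$. ∎

**Lemma 3 (Unstable states are rarely occupied).** *In a local model,*
$$\mathcal E_n:=\frac1n\sum_{t=1}^n\Big(\|u_t-u_{t-1}\|+\operatorname{dist}\big((x_t,u_t),\mathcal C\big)\Big)\to0\quad\text{in mean}.$$

*Proof.* The first term is handled by Lemma 1 and $m_t\ge\varepsilon$. For the second, let $\theta$ be an independent uniform multiple of $M$ in $[\sqrt n,n-\sqrt n]$. It suffices to show that every weak limit of $(x_\theta,u_\theta)$ lies in $\mathcal C$ almost surely.

*Step 1: a limiting linear system.* For $t\in\mathbb Z$, put $q_t=(u_{\theta+t}-u_{\theta+t-1})/\varepsilon$. By Lemma 1, each $q_t$ and each $1/m_{\theta+t}$ is tight. Pass to a joint weak limit, in the product topology, of $(x_\theta,u_\theta,\mu_\theta,(q_t),(\xi_{\theta+t}))$. Denote it by $(x,u,\mu,(q_t),(\xi_t))$.

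For each fixed $t$, we have $y_{\theta+t}-H(x_\theta+u_\theta)\to0$ in probability. Hence $H(x+u)=\mu u$, with $\mu>0$ almost surely. Put $p_t=q_t+\dots+q_{t-M+1}$. Lemma 1 and Fatou's lemma give
$$\sup_t\mathbb E[\mu\|p_t\|^2]\le C.\tag{10}$$
For $t\ge0$, let $\mathcal G_t$ be generated by $x,u,\mu$, $(q_s)_{s\le t}$ and $(\xi_s)_{s<t}$. Testing against bounded continuous functions of the past shows that $\xi_t$ is centered given $\mathcal G_t$, with conditional variance at least $c$ on $\operatorname{range}H$.

Before the limit,
$$\mu_{t-M}(u_t-u_{t-M})+(\mu_t-\mu_{t-M})u_t=\frac1M\sum_s(g_s-g_{s-M}).$$
Project orthogonally to $u_t$, shift time by $\theta$, divide by $\varepsilon$, and pass to the limit. The unit-norm constraint gives $p_t\perp u$, and the motion of $x$ disappears because $\eta=o(\varepsilon)$. With $A_s=P_uH_sP_u$, we obtain
$$\mu p_t=\frac1M\sum_s\big(A_sp_s+P_u(\xi_s-\xi_{s-M})\big).\tag{11}$$
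Thus $p_t=p_t^0+\sum_{k=0}^{t-1}G_{t,k}\xi_k$, where $p_t^0$ and the matrices $G_{t,k}$ are $\mathcal G_0$-measurable. Since $u\in\operatorname{range}H$ and $\operatorname{range}H_s\subset\operatorname{range}H$, these matrices commute with $\Pi$. Orthogonality of martingale differences yields, for $t\ge M$,
$$\mathbb E[\|p_t\|^2\mid\mathcal G_0]\ge c\sum_{k=0}^{M-1}\|G_{t,k}\Pi\|^2.\tag{12}$$

*Step 2: the noise excites any instability.* Consider the $\mathcal G_0$-measurable event $\mu<\lambda_{\max}(P_uHP_u)$. On it, take $v$ and $D_t$ from Lemma 2(b). Define $\tilde D_t=0$ for $t\le0$, and
$$\mu\tilde D_t=\frac1M\sum_s(A_s\tilde D_s+a_s),\qquad a_s=\begin{cases}A_s(v-\tilde D_s),&0\le s<M,\\0,&\text{otherwise}.\end{cases}$$
Then $\tilde D_t=D_t$ for $t\ge M$, and $\Pi a_s=P_ua_s=a_s$. The sequence $\tilde D_t-\tilde D_{t-M}$ solves (11) with zero past and inputs $a_s$ in place of $\xi_s$. Consequently,
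$$\sum_{k=0}^{M-1}G_{t,k}\Pi a_k=D_t-D_{t-M}\qquad(t\ge2M).$$
By Lemma 2(b) and (12), $\sum_s\mathbb E[\mu\|p_s\|^2\mid\mathcal G_0]\to\infty$ on this event. By (10) and Fatou's lemma, the event has probability zero. ∎

Let $\nu_n=\frac1n\sum_{t<n}\delta_{(x_t,u_t)}$. On sample paths with $\mathcal E_n\to0$, the state is nearly constant over most cycles. Hence, for continuous $M$-periodic functions $\Phi_t$ with mean $\bar\Phi$,
$$\frac1n\sum_{t<n}\Phi_t(x_t,u_t)-\int\bar\Phi\,d\nu_n\to0.\tag{13}$$

**Lemma 4 (No early reversal).** *Let $\gamma>0$, $e\in\{\pm v_1\}$ and $\delta>0$. There are $r\in(0,\frac14)$ and $\beta>0$ with the following property for small $\varepsilon$. Put*
$$U=\{x:\ \langle x,e\rangle\ge-\gamma+\delta,\ \|P_ex\|\le\beta\}.$$
*If $u_{t'-M},\dots,u_{t'-1}$ are within $r$ of $e$ and $x_{t'},\dots,x_t\in U$, then $\|u_t-e\|\le\frac12$.*

*Proof.* For $b\in[-\gamma+\delta,R]$, consider the frozen recursion in which $u_t$ is the normalization of $\frac1M\sum_sH_s(be+u_s)$. It has the constant solution $e$. Its linearization on $e^\perp$ is (8), with
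$$A_s=P_eH_sP_e,\qquad\lambda_{\max}(A)=\lambda_2,\qquad\mu=\lambda_1(1+b)\ge\lambda_2+\lambda_1\delta.$$
By Lemma 2(a) and smoothness, we can choose $L\ge M$ and then $r$, uniformly in $b$ and the starting phase, as follows. Any history within $r$ of $e$ produces $L$ values within $1/4$ of $e$, and the last $M$ of them are within $r/2$.

Over $L$ rounds beginning in $U$, the true recursion differs from a frozen one by $O(\beta)+o(1)$. Choose $\beta$ so that this is at most $r/2$, and repeat every $L$ rounds. ∎

**Lemma 5 (Occupation law).** *In a local model with $\gamma>0$, the measure $\nu_n$ converges weakly, in probability, to the law of $(bu,u)$ in Theorem 2. If $\gamma=0$, it concentrates in probability on $\{(0,u):\|u\|=1,\ Hu=\lambda_1u\}$.*

*Proof.* By Lemma 3 and compactness, it suffices to identify the limit along any sequence of sample paths with $\mathcal E_n\to0$ and $\nu_n\to\nu$. The measure $\nu$ is supported on $\mathcal C$. For smooth $h$, telescope $h(x_t)$, divide by $\eta n$, and use (13). This gives
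$$\int\langle\nabla h(x),H(x+u)\rangle\,d\nu=0.\tag{14}$$

*Step 1: the support.* Use superscripts for coordinates in an eigenbasis of $H$. On $\mathcal C$,
$$\lambda_jx^j=(\mu-\lambda_j)u^j,\qquad\mu\ge\lambda_2.$$
If $\lambda_j=0$, then $u^j=0$, and $x^j=0$ by the definition of a local model. If $0<\lambda_j\le\lambda_2$, then $x^ju^j\ge0$, so (14) with $h=(x^j)^2$ forces $x^j=0$ almost everywhere. When $\gamma=0$, this gives $x=0$ and $Hu=\lambda_1u$, as claimed.

Let $\gamma>0$, and write $u=u^1v_1+u'$ with $u'\perp v_1$. If $u'\ne0$, then $\mu=\lambda_2$ and $Hu'=\lambda_2u'$. The unit vector $\|u'\|v_1-u^1u'/\|u'\|$ is orthogonal to $u$ and has Rayleigh quotient
$$\lambda_1\|u'\|^2+\lambda_2(u^1)^2>\mu,$$
contrary to the definition of $\mathcal C$. Hence $u=\pm v_1$ and $x=bu$. The inequality $\lambda_1(1+b)=\mu\ge\lambda_2$ gives $b\ge-\gamma$.

*Step 2: equal fluxes.* Let $\nu_\pm$ be the image under $b$ of $\nu$ restricted to $\{u=\pm v_1\}$, and set $J_\pm=(1+b)\nu_\pm$. For $h$ depending only on $x^1$, equation (14) reads
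$$\int h'(b)\,dJ_+=\int h'(-b)\,dJ_-.$$
Thus $J_-$ is the reflection of $J_+$, and both are supported on $[-\gamma,\gamma]$.

*Step 3: monotone fluxes.* Fix $e=\pm v_1$ and a smooth $\varphi\ge0$ with compact support in $(-\gamma+\delta,\infty)$ for some $\delta>0$. Take $r,\beta,U$ from Lemma 4. Put $h(x)=\varphi(\langle x,e\rangle)\chi(P_ex)$, where $\chi\ge0$ is smooth, equals one near zero, and is supported in the open ball of radius $\beta$.

Let $I_t=1$ if the hypothesis of Lemma 4 holds for some $t'\in[M,t]$, and $I_t=0$ otherwise. If $I_t=1$ and $h(x_{t+1})>0$, then $I_{t+1}=1$. Therefore
$$I_{t+1}h(x_{t+1})-I_th(x_t)\ge I_t\big(h(x_{t+1})-h(x_t)\big)=-\eta I_t\langle\nabla h(x_t),g_t\rangle+O(\eta^2).$$

Outside $o(n)$ rounds, the vectors $u_{t-M},\dots,u_t$ are either all within $r$ of $e$ or all within $r$ of $-e$. If also $x_t\in U$, then $I_t=1$ in the first case, and $I_t=0$ in the second by Lemma 4. Outside $U$, the gradient of $h$ vanishes. Summing, dividing by $\eta n$ and using (13), we obtain
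$$\int\varphi'\,dJ_\pm\ge0.$$

So each $J_\pm$ has nonpositive distributional derivative on $(-\gamma,\infty)$, and hence a nonincreasing density there. Neither has an atom at $\gamma$, so by reflection neither has one at $-\gamma$. Reflection also makes the densities nondecreasing on $(-\gamma,\gamma)$. They therefore equal one common constant on that interval. Dividing by $1+b$ and normalizing gives (4). ∎

Direct integration of (4) gives
$$\mathbb E(1+b)=\mathbb E(1+b)^2=\kappa,\qquad\mathbb E\,b^2=1-\kappa.\tag{15}$$

**Lemma 6 (Localization and drift).** *Let $\mathcal K$ be a compact neighborhood of $X^0$ in $\Gamma$, and let $t_0=M\lceil\eta^{-1}\log^2(1/\rho)\rceil$. Consider (1) under (2), with arbitrary unit vectors $u_t$. Uniformly over sample paths, $w^{t_0}\to X^0$. From $t_0$ until $\bar w^t=\pi(w^t)$ leaves $\mathcal K$, we have $\|w^t-\bar w^t\|\le C\rho$ and*
$$\bar w^{t+1}-\bar w^t=-\frac{\eta\rho^2}2\Big(\mathsf T_{\bar w^t}\nabla^3f_t(\bar w^t)[z_t,z_t]+o(1)\Big)-\eta\sigma D\pi(w^t)\xi_t,\tag{16}$$
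*where $z_t=(w^t-\bar w^t)/\rho+u_t$.*

*Proof.* The map $\pi$ is $C^2$ near $\mathcal K$. Put $r_t=\|w^t-\bar w^t\|$. By Assumption 2, each step has length $O(\eta(r_t+\rho))$. Summing (1) over a cycle gives
$$w^{t+M}-\bar w^t=\big(I-M\eta H(\bar w^t)\big)(w^t-\bar w^t)+O\big(\eta(r_t^2+\eta r_t+\rho)\big).$$
Since $H$ is uniformly positive on normal vectors, $r_{t+M}\le(1-c\eta)r_t+C\eta\rho$ whenever $r_t$ is below a fixed small constant.

For any small $\delta>0$, convergence of Euler's method over cycles brings $w^t$ within $\delta$ of $X^0$ in $O(1/\eta)$ rounds. The contraction then gives $r_t\le C\rho$ from $t_0$ onward. The intervening path has length $O(\delta+\rho\log^2(1/\rho))$. Since $\delta$ is arbitrary, $w^{t_0}\to X^0$.

For $t\ge t_0$, Taylor expansion gives
$$\bar w^{t+1}-\bar w^t=D\pi(w^t)(w^{t+1}-w^t)+O(\eta^2\rho^2),$$
$$\nabla f_t(w^t+\rho u_t)=\rho H_t(\bar w^t)z_t+\tfrac12\rho^2\nabla^3f_t(\bar w^t)[z_t,z_t]+O(\rho^3).$$
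The vector $H_t(\bar w^t)z_t$ is normal, because $0\preceq H_t\preceq MH$. It is annihilated by $D\pi(w^t)$, because $\pi$ is constant on normal fibers. Finally, $D\pi(w^t)=\mathsf T_{\bar w^t}+O(\rho)$ and $\eta_{\rm l}=o(\rho^2)$. This proves (16). ∎

Over $O(1/(\eta\rho^2))$ rounds, the martingale in (16) has variance $O(\eta\sigma^2/\rho^2)\to0$. By Doob's inequality, it is uniformly negligible in probability.

### B.3 Proof of Theorem 1

*Uniqueness.* For $X,Y$ in a compact subset of $\Gamma$, the component of $Y-X$ normal at $X$ is $O(\|Y-X\|^2)$. Expanding $\langle v,H(Y)v\rangle$ for top eigenvectors $v$ at $X$ therefore gives
$$\lambda_1(Y)\ge\lambda_1(X)+\langle\zeta,Y-X\rangle-C\|Y-X\|^2\qquad(\zeta\in\partial\lambda_1(X)).$$
Adding the inequality with $X$ and $Y$ exchanged, and applying Grönwall's lemma, proves uniqueness for $\dot Y\in-\partial\lambda_1(Y)$.

The function $\kappa$ is continuous and positive. The time change $s=\frac12\int_0^\tau\kappa(X)$ turns any solution of (3) into this unique $Y$. The inverse change $\tau=\int_0^s2/\kappa(Y)$ is determined by $Y$, so the solution of (3) is unique.

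*Reduction to local models.* Let $\mathcal K$ be a compact neighborhood of $X([0,T])$ in $\Gamma$, and apply Lemma 6 on a slightly larger one. Set
$$\varepsilon=\sigma/\rho,\qquad n=M\lceil\varepsilon^{-1/2}/\eta\rceil,\qquad t_j=t_0+jn.$$
By (2), we have $\rho=o(\varepsilon)$, $\eta=o(\varepsilon^2)$, $\eta n\to\infty$ and $\eta\rho^2n\to0$. Stop at the first $t_j$ with $\bar w^{t_j}\notin\mathcal K$.

Within any earlier block, (16) shows that $\bar w^t$ moves by $O(\eta n\sigma)=O(\rho\sqrt\varepsilon)$. Hence $x_t=(w^{t_j+t}-\bar w^{t_j})/\rho$ is bounded and has tangential component $o(1)$. Expanding (1) at $\bar w^{t_j}$ gives (6), with $\hat H_t=H_t(\bar w^{t_j})$ and error $O(\rho)=o(\varepsilon)$. Assumption 3 supplies the noise condition, because the normal spaces vary continuously and the noise is bounded. Thus any sequence of blocks, conditioned on their initial histories, is a local model as soon as the base points $\bar w^{t_j}$ converge.

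*The mean drift in a block.* Let $\zeta_j$ be the average of $\mathsf T_{\bar w^t}\nabla^3f_t(\bar w^t)[z_t,z_t]$ over block $j$. Suppose the base points converge to $Z$, and apply Lemma 5 with (13) and (15).

- If $\gamma(Z)>0$, then $\zeta_j\to\kappa(Z)\,\mathsf T_Z\nabla^3F(Z)[v_1,v_1]$ in probability.
- If $\gamma(Z)=0$, then $\operatorname{dist}(\zeta_j,\partial\lambda_1(Z))\to0$ in probability, and $\kappa(Z)=1$.

Let $\mathcal S$ be the graph of $\kappa\,\partial\lambda_1$. It follows that
$$\mathbb E\big[\operatorname{dist}\big((\bar w^{t_j},\zeta_j),\mathcal S\big)\mid\mathcal F_{t_j}\big]\to0\tag{17}$$
uniformly over unstopped blocks and their histories. Otherwise, compactness of $\mathcal K$ would give a violating sequence with convergent base points.

*Passage to the flow.* Let $Y_\rho$ start at $\bar w^{t_0}$ and have slope $-\zeta_j/2$ on the $j$-th interval of length $\eta\rho^2n$. These curves are uniformly Lipschitz. Up to the earlier of time $T$ and the stopping time, (16) and (17) give
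$$\sup_\tau\big\|\bar w^{t_0+\lfloor\tau/(\eta\rho^2)\rfloor}-Y_\rho(\tau)\big\|+\int\operatorname{dist}\big((Y_\rho,-2\dot Y_\rho),\mathcal S\big)\,d\tau\to0$$
in probability.

We use the convergence theorem for differential inclusions [21, Sec. 1.4]. It applies to an upper semicontinuous map with compact convex values, and to uniformly Lipschitz curves $Y_k$ converging uniformly to $Y$. If the distance from $(Y_k,\dot Y_k)$ to the graph tends to zero almost everywhere, then $(Y,\dot Y)$ lies in the graph almost everywhere.

The map $-\frac12\kappa\,\partial\lambda_1$ satisfies these hypotheses. Along sample paths where the displayed error vanishes, every subsequential limit therefore solves (3) and equals $X$. Since $X$ stays in the interior of $\mathcal K$, the probability of stopping by time $T$ tends to zero. The facts $\eta\rho^2t_0\to0$ and $\|w^t-\bar w^t\|\le C\rho$ finish the proof. ∎

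### B.4 Proof of Theorem 2

Choose $\mathcal K\subset\{\gamma>0\}$. The limit law in Lemma 5 is continuous in the base point on $\mathcal K$. The compactness argument for (17) shows that each block's empirical measure is close in probability to this law, uniformly over blocks and histories. By Theorem 1, the base points track $X$. Averaging over blocks proves the joint convergence, since the rounds before $t_0$ form a vanishing fraction.

With $x=(w^t-\bar w^t)/\rho$, Taylor expansion gives
$$\rho^{-1}\nabla F(w^t)=H(\bar w^t)x+O(\rho),\qquad\rho^{-2}\big(F(w^t)-F(\bar w^t)\big)=\tfrac12\|x\|^2_{H(\bar w^t)}+O(\rho).$$
The limits are $\lambda_1bu$ and $\frac12\lambda_1b^2$. Since $b\ne0$ almost surely, the cosine converges to $\operatorname{sign}b$. Integrating (4) over $[-\gamma,0]$ gives the stated probability, which exceeds $\frac12$ because $-\log(1-\gamma)>\log(1+\gamma)$. The mean loss follows from (15). ∎

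### B.5 Proof of Theorem 3

Lemma 6 applies to (5). We work from $t_0$ until exit from a compact neighborhood of the limiting curve. Put $x_t=(w^t-\bar w^t)/\rho$, $a_t=\nabla F(w^t)/\sigma$ and $\varepsilon=\sigma/\rho$. Then $H(\bar w^t)x_t=\varepsilon a_t+O(\rho)$.

By rotation invariance,
$$\mathbb E[\langle a_t,u_t\rangle\mid\mathcal F_t]=\|a_t\|\,\psi(\|a_t\|),$$
where $\psi$ is the derivative of $s\mapsto\mathbb E\|se+\xi_t\|$ for a unit vector $e$. That function is even and, since $d\ge2$, strictly convex. Thus $\psi$ is increasing and positive on $(0,\infty)$.

Using $\|x_{t+1}\|\le\|w^{t+1}-\bar w^t\|/\rho$ and $H(\bar w^t)\succeq0$, we obtain
$$\mathbb E[\|x_{t+1}\|^2\mid\mathcal F_t]-\|x_t\|^2\le-2\eta\varepsilon\|a_t\|\psi(\|a_t\|)+C\eta(\rho+\eta).$$
Summing over the unstopped rounds up to $T/(\eta\rho^2)$ gives
$$\eta\rho^2\,\mathbb E\sum_t\|a_t\|\psi(\|a_t\|)\le C(\rho^2+\rho+\eta)/\varepsilon\to0.$$

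Outside a vanishing expected fraction of rounds, we therefore have $a_t=o(1)$. In those rounds $x_t=o(1)$ and $\mathbb E[z_tz_t^\top\mid\mathcal F_t]=I/d+o(1)$. So the conditional mean of (16) is $-\frac{\eta\rho^2}{2d}\nabla_\Gamma\operatorname{tr}H(\bar w^t)$, up to errors whose norms sum to $o(1)$ in mean. The centered increments have total variance $O(\eta\rho^2+\eta\varepsilon^2)\to0$. The limiting vector field is locally Lipschitz, so Doob's inequality and Grönwall's lemma give the convergence and rule out early exit. ∎
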